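# When Independence Constraints Can Be Fully Exploited: A Sharp Sample-Size Criterion for Unbiased Estimation in Belief Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A known belief net structure lowers the variance with which a query can be estimated. With enough data to fill every conditional probability table, the best variance is given by the Cramér–Rao bound. This paper determines how much data is really needed, for every fixed structure and arbitrary finite domains. We define the *linkage* Λ(x) of a tuple, an explicit function of its marginal probabilities. The least variance of an unbiased estimator at the true distribution approaches the Cramér–Rao bound, uniformly over events, if Λ(X)/m → 0 in probability, where m is the sample size. This condition is also necessary, provided no variable is nearly determined by the others. It can hold when almost every table row is unobserved. The estimator that attains the bound needs a consistent guess of the distribution, at any rate, and is exactly unbiased whatever the guess. For smaller samples, under the same proviso and away from transition points, we find the optimal variance for all polytrees and two-layer networks. The results concern sample size, not running time.

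## 1 Introduction

Suppose a clinic records three independent risk factors, each with r possible values, and three binary findings. Each finding depends on a different pair of factors. We want the probability that all three findings are positive, and we have m complete records.

Greiner, Schuurmans and O'Brien [GSO02] asked for the unbiased estimator of least variance in such problems. The observed frequency ignores the known independencies. Fitting the network uses them, but every table row needs a matching record, or its estimate is "0/0". Their remedy is to delete arcs until all rows are observed. At our clinic, this rules out the full structure until m ≥ r².

That is more data than necessary. Let the true distribution be uniform and let r grow. The least variance of an unbiased estimator turns out to be asymptotically

- 7/(64m) when 1 ≪ m ≪ r, which is the variance of the observed frequency;
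- 4/(64m) when r ≪ m ≪ r^{3/2};
- 3/(64m) when m ≫ r^{3/2}, which is the Cramér–Rao bound.

No table or set of variables has size r^{3/2}. This is the sample size at which the records can no longer be pieced together from the separate counts of the tables.

We show that the same phenomenon governs every structure. §2 states the problem, and §3 gives an estimator that has no 0/0 problem. §4 contains the main result, a necessary and sufficient condition for reaching the Cramér–Rao bound in networks where no variable is nearly determined by the others. §5 treats smaller samples and §6 treats conditional queries. §7 discusses earlier work. The longer proofs are in the Appendix.

## 2 Foundations

Let G be a directed acyclic graph on a set V of n variables, where variable v has r_v ≥ 2 values. For S ⊆ V, let pa(S) be the set of parents of members of S, and let fa(S) = S ∪ pa(S). We call fa(v) the *family* of v. The *sinks* of S are the members of sk(S) = S ∖ pa(S). A set A is *ancestral* if pa(A) ⊆ A.

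The model consists of all strictly positive distributions P(x) = ∏_v θ_v(x), where θ_v(x) = P(x_v | x_{pa(v)}). We write

$$p_S(x)=P\big(X_{\mathrm{fa}(S)}=x_{\mathrm{fa}(S)}\big),\qquad p_v=p_{\{v\}}.$$

We say P is *δ-noisy* if P(x_v | x_{V∖v}) ≤ 1−δ for all v and x. By averaging, this implies θ_v ≤ 1−δ. It allows arbitrarily small table entries.

The sample X¹,…,X^m is iid from P, and ḡ denotes the sample mean of a function g. Expectations, inner products and norms refer to P unless marked otherwise. Constants in O(·) depend only on n, and those in O_δ(·) only on n and δ. **No constant depends on the domain sizes.**

Until §6, a query asks for E f, where |f| ≤ 1. Typically f is the indicator of an event.

**The two standard estimators.** The observed frequency f̄, called ML_Q in [GSO02], has variance Var(f)/m. The estimator ML_Θ fits the tables and then performs inference. For fixed P and m → ∞, its asymptotic variance is σ²_CR(f)/m, where

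$$\sigma^2_{CR}(f)=\sum_v\|\varphi_v\|^2,\qquad \varphi_v=E[f\mid X_{\mathrm{fa}(v)}]-E[f\mid X_{\mathrm{pa}(v)}].$$

This is the population form of Theorem 6 of [GSO02], and it is the Cramér–Rao bound.

**The goal.** An estimator is *unbiased* if its mean is correct under every distribution in the model. Let v_m(f) be the least variance at P of an unbiased estimator. Then

$$\sigma^2_{CR}(f)\le m\,v_m(f)\le \mathrm{Var}(f).$$

We want to locate m v_m(f) in this range. The minimizing estimator may depend on P, as is usual for this criterion [Bar49, Ste50]. Our lower bounds therefore hold even for estimators tuned to the truth.

## 3 Dealing with Unfilled Tables

We first split the query into pieces. For ancestral A, put

$$f_A=\sum_{J\subseteq \mathrm{sk}(A)}(-1)^{|J|}\,E[f\mid X_{A\setminus J}].$$

Let M_t h = Σ_{x_t} θ_t(x)h(x). If t is a sink of A and h is a function of x_A, then M_t h = E[h | X_{A∖t}]. Call such an h *pure for A* if M_t h = 0 for every sink t of A.

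**Observation 1.** *We have f = Σ_A f_A, and f_A is pure for A. Functions that are pure for different ancestral sets are orthogonal. Moreover, let h be pure for A, let s ∈ sk(A), and let F ⊆ A. If s ∉ F, then E[h | X_F] = 0. If fa(s) ⊆ F, then M_s E[h | X_F] = 0.*

**Proof.** The coefficient of E[f | X_B] in Σ_A f_A is Σ_J (−1)^{|J|}, where J ranges over sets of nodes outside B whose parents all lie in B. This vanishes unless B = V. Purity follows from f_A = ∏_{t∈sk(A)}(I−M_t) E[f | X_A].

If A ≠ A′, some sink of A ∪ A′ lies in only one of them, and summing over that variable gives orthogonality. The last two claims follow from the tower property. ∎

Let N_A be the collection of sample counts of the families fa(v), v ∈ A. For ancestral A, the likelihood of the sample columns in A depends only on N_A. Given N_A, these columns are therefore uniformly distributed over all arrays with those counts. So for a function g of x_A, the quantity E[ḡ | N_A] can be computed without knowing P.

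**The recombination estimator.** Choose a guess P̃ in the model, and compute the pieces f̃_A under P̃. Return

$$\mathrm{RC}_{\tilde P}(f)=\sum_{A\text{ ancestral}}E\big[\,\overline{\tilde f_A}\mid N_A\big].$$

Each piece is averaged over all ways of reassembling the observed family fragments into records. Unobserved rows cause no difficulty.

**Observation 2.** *For every guess, RC_P̃(f) is unbiased and has variance O(1/m). Also,*

$$\mathrm{Var}\,\mathrm{RC}_P(f)=\sum_{A\ne\emptyset}\big\|E[\bar f_A\mid N_A]\big\|^2\le \mathrm{Var}(f)/m,\tag{1}$$

$$m\,\mathrm{Var}\,\mathrm{RC}_{\tilde P}(f)\le m\,\mathrm{Var}\,\mathrm{RC}_P(f)+O\big(\|\tilde P-P\|_1^{1/2}\big).\tag{2}$$

**Proof.** Conditioning preserves means and does not increase variances. This gives the first sentence.

Let s be a sink of A, and let ξ be a function of the columns in A∖s. The counts of fa(s) depend on these columns only through the counts of pa(s). Hence E[ξ | N_A] is again a function of these columns, and is orthogonal to f̄_A. Thus E[f̄_A | N_A] has mean zero given the columns in A∖s. The orthogonality argument of Observation 1, applied to whole columns, now gives (1).

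For each B, the versions of E[f | X_B] under P and P̃ differ by at most 2‖P̃−P‖₁ in L¹(P). So ‖f̃_A−f_A‖² = O(‖P̃−P‖₁), which gives (2). ∎

The guess can be fitted on a vanishing fraction of the sample, for instance with a noisy-or model. If E‖P̃−P‖₁ → 0, however slowly, the upper bounds below are attained asymptotically. If the guess is wrong, the estimator is still unbiased. Our upper bounds do rely on having a consistent guess.

## 4 Reaching the Cramér–Rao Bound

**Definition 3.** An *antichain* is a set S of at least two nodes, none of whose families contains another. The *linkage* of a tuple x is

$$\Lambda(x)=\max_{S\text{ antichain}}\Lambda_S(x),\qquad \Lambda_S(x)=\left(\frac{p_S(x)}{\prod_{v\in S}p_v(x)}\right)^{1/(|S|-1)}.$$

We put Λ = 0 if there is no antichain.

To interpret this, consider matching x on fa(S). About m p_S(x) genuine records do so. About ∏_{v∈S} m p_v(x) artificial records do so, if we assemble them by taking each family from a different record. The artificial matches are the more numerous when m > Λ_S(x).

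We measure the worst-case distance from the bound by

$$\Delta_m(P)=\max_{f\text{ the indicator of an event}}\big(m\,v_m(f)-\sigma^2_{CR}(f)\big).$$

**Theorem 4.** *Let G be any structure and let 0 < t ≤ 1.*

*(a) For every P in the model, every m and every |f| ≤ 1,*

$$m\,\mathrm{Var}\,\mathrm{RC}_P(f)\le\sigma^2_{CR}(f)+O\big(\sqrt t+P(\Lambda>tm)\big).$$

*(b) If P is δ-noisy and P(Λ ≥ tm) ≥ t, then Δ_m(P) is at least a positive constant depending only on n, δ and t.*

*Consequently, fix G and δ > 0. For any sequence of δ-noisy distributions P_m in the model, on arbitrary finite domains,*

$$\Delta_m(P_m)\to0\quad\Longleftrightarrow\quad \Lambda(X)/m\to0\text{ in probability under }P_m.$$

For tables close to uniform, the criterion depends only on the graph and the domain sizes. Let r(S) = ∏_{u∈fa(S)} r_u.

**Corollary 5.** *Fix c ≥ 1 and a structure that has an antichain. Suppose 1/(c r_v) ≤ θ_v ≤ c/r_v for all v. Then Δ_m → 0 if and only if m/m\* → ∞, where*

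$$m^*=\max_{S\text{ antichain}}\left(\frac{\prod_{v\in S}r(\{v\})}{r(S)}\right)^{1/(|S|-1)}.$$

**Proof.** Every marginal probability is within a factor cⁿ of its uniform value. So Λ is within a constant factor of m\*, and P is δ-noisy with δ = c^{−2n}/2. ∎

Three comments help to place these results.

**(1)** Always Λ ≤ max_v 1/p_v. Hence E Λ is at most the total number of table entries, and a sample much larger than the tables suffices, as expected.

**(2)** In a naïve-bayes network with at least two findings, Λ(x) is the reciprocal of the probability of the class of x. In an inverted-naïve-bayes network with at least two roots, Λ = 1, however large the child's table is.

**(3)** Take k ≥ 3 binary findings, and give each pair of findings its own root parent with r values. Each finding's table has r^{k−1} rows. A set of j findings contributes r^{j/2} to the maximum in Corollary 5, and adding roots to an antichain cannot raise its contribution. So m\* = r^{k/2}. For large k, this is close to the square root of the number of rows.

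## 5 Dealing with Smaller Samples

Below the threshold, some groups of families can still be pieced together. To identify these groups, give each partition 𝒬 of an ancestral set the score

$$\mathrm{sc}_x(\mathcal Q)=\prod_{B\in\mathcal Q}m\,p_B(x).$$

**Definition 6.** Let 0 < η ≤ 1/3. The sample size m is *η-resolved* if each nonempty ancestral set A has a partition 𝒫_A such that, with probability at least 1−η,

$$\mathrm{sc}_X(\mathcal Q)\le\eta\,\mathrm{sc}_X(\mathcal P_A)\quad\text{for every other partition }\mathcal Q\text{ of }A.$$

We call A *joined* if one block S_A of 𝒫_A contains all the sinks of A. Put

$$\sigma_m^2(f)=\sum_{A\text{ joined}}\big\|E[f_A\mid X_{\mathrm{fa}(S_A)}]\big\|^2.$$

**Theorem 7.** *Suppose m is η-resolved and |f| ≤ 1.*

*(a) For every structure, m Var RC_P(f) ≤ σ²_m(f) + O(η^{1/(2n)}).*

*(b) If P is δ-noisy, and sk(S_A) = sk(A) for every joined A, then*

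$$m\,v_m(f)=\sigma_m^2(f)+O_\delta\big(\eta^{1/(2n+2)}\big).$$

*(c) The condition on sinks in (b) always holds if G is a polytree. It also always holds if G has two layers, that is, no directed path of two arcs.*

For tables close to uniform, only a few ranges of m are unresolved.

**Observation 8.** *Under the table bounds of Corollary 5, there are O(1) numbers m_i, and a constant K depending only on n and c, such that every m outside the intervals [ηm_i/K, Km_i/η] is η-resolved.*

**Proof.** Up to constant factors, the scores are ∏_B m/r(B), and we work with these. Let the m_i be the points where two partitions with different numbers of blocks tie. It suffices to show that the second-best score is attained by a partition whose number of blocks differs from that of a best partition 𝒫.

Suppose 𝒬 ≠ 𝒫 has as many blocks as 𝒫. Pool the blocks of both. Repeatedly replace two overlapping, non-nested sets by their union and intersection. This terminates, since Σ|B|² increases. It does not decrease ∏ m/r(B), since r(B∪B′) r(B∩B′) ≤ r(B) r(B′). It ends with the common coarsening 𝒫∨𝒬 and one further partition. As 𝒫 is best, 𝒫∨𝒬 scores at least as much as 𝒬, and it has fewer blocks. ∎

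**Example.** Take the network of comment (3) with uniform P, and let f indicate that all k findings are positive. Let m ∼ r^α, where α > 0 and 2α is not an integer. The nonzero pieces f_A have A = fa(J) for a set J of findings. Each is ±2^{−k} according to the parity of the findings in J.

If α < 1, the best partition consists of the connected components. If α > 1, the roots form singleton blocks, and a block of i findings contributes a factor r^{α+i(i−1)/2−i(k−1)} to the score. The exponent per finding is strictly convex in i. So a set J of at least two findings forms one block if |J| > 2α, and splits into singletons otherwise. Therefore

$$m\,v_m(f)\longrightarrow4^{-k}\Big(k+\sum_{j>\max(1,2\alpha)}\binom kj\Big).$$

The variance falls in steps from that of ML_Q to the Cramér–Rao bound. For k = 3, the same score comparisons give the three regimes of §1.

## 6 Conditional Queries

Let q = P(C=c | **E**=**e**) and π = P(**E**=**e**). Here even ML_Q is unbiased only given that it is defined. We therefore use unbiased estimating equations [God60].

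Call â/b̂ an *unbiased ratio* if E_{P′} â = q(P′) E_{P′} b̂ for every P′ in the model. Scale it so that E b̂ = 1. Its *linearized variance* is w = E(â − q b̂)², the variance given by the delta method. An estimator that is unbiased whenever it is defined has this form, with b̂ proportional to the indicator that it is defined.

**Theorem 9.** *Let f = 1{**E**=**e**}(1{C=c} − q). The ratio of the RC_P estimates of P(c,**e**) and P(**e**) is an unbiased ratio with w = Var RC_P(f)/π². Conversely, every unbiased ratio satisfies, for all integers ℓ ≥ 1,*

$$\sqrt{v_{m+\ell}(f)}\le\sqrt{(\pi^2+1/\ell)\,w}+\sqrt{\mathrm{Var}(\hat b)/\ell}.$$

**Proof.** The first claim holds because RC_P is linear in the query.

For the second, draw ℓ further tuples. Let π̂ be the frequency of **e** among them, and let f̂ be their mean of f. Consider the estimator (â − q b̂)π̂ + (1 − b̂)f̂. Under P′, write β′ = E_{P′} b̂. The mean of the estimator is

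$$(q'-q)\beta'\pi'+(1-\beta')\pi'(q'-q)=E_{P'}f,$$

so it is unbiased. Under P its mean is zero. Independence and the triangle inequality bound its norm as stated. ∎

Suppose π is bounded below and Var(b̂) → 0. Choose ℓ → ∞ with ℓ = o(m) and m Var(b̂) = o(ℓ). Among such ratios, the optimal value of mw is then σ²_CR(f)/π² + o(1) when Λ/m → 0 in probability. It is σ²_m(f)/π² + o(1) under the hypotheses of Theorem 7(b), with δ fixed and η → 0.

## 7 Related Results

The problem and the 0/0 obstacle come from [GSO02]. Van Allen et al. [VSGH08] develop the corresponding Bayesian error bars. Rotnitzky and Smucler [RS20] and Guo, Perković and Rotnitzky [GPR23] obtain efficiency bounds and graph reductions for causal queries. Recent work extends this first-order theory to other independence models [PS26, NGL26]. As [GPR23] notes, maximum likelihood attains the bound on fixed finite domains, while one-step estimators for richer domains need smoothness or complexity assumptions. We know of no earlier necessary and sufficient sample-size condition for general structures.

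Robins and Ritov [RR97] showed that efficiency bounds can be misleading in high dimensions. Higher-order influence functions [RLTV08] quantify this for particular functionals. Our lower bound uses higher derivatives of the likelihood, following Bhattacharyya [Bha46].

Product-form estimators [KCJ22] recombine independent coordinates to reduce variance. Averaging over arrays with given margins is Rao–Blackwellization, and [DS98] studies how to sample such arrays. The pieces f_A are a version of Hoeffding's decomposition [Hoe48], indexed by ancestral sets.

Our upper bound adapts the entropy method for counting matchings and designs [Rad97, LL13]. The comparison of mutual information with log m also appears in database alignment [CMK18]. Entropy versions of Λ and of our scores arise in secret key agreement [CN04] and info-clustering [CAZKL16].

The blocks of §5 behave like the districts of a model with hidden variables. The gap between Theorem 7(a) and 7(b) resembles the gap between ordinary and nested Markov constraints [Eva18]. Evans's use of products of perturbations over connected sets is also a precursor of Lemma 11.

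## 8 Conclusion

### 8.1 Future work

Several questions remain open.

1. Below the threshold, we have not found the optimal variance for all structures, nor at unresolved sample sizes.
2. We give no efficient algorithm for computing RC.
3. Our lower bounds concern unbiased estimation. Minimax squared error may have a different threshold.
4. Our constants grow rapidly with n. Networks with a growing number of variables need a finer analysis.

### 8.2 Contributions

For every fixed structure, a sample that is large compared with the linkage of a typical record lets an exactly unbiased estimator reach the Cramér–Rao bound, given a consistent guess. For δ-noisy distributions, no smaller sample does so for all events. Observing every table row is unnecessary. For δ-noisy polytrees and two-layer networks, we also obtain the optimal variance at resolved sample sizes below the threshold.

## A Proofs

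### A.1 When the counts forget the records

Let A be ancestral, with a sink s. Let F₁,…,F_k ⊆ A, with k ≤ n. Assume that each family of a node of A lies in some F_t, and that s belongs to F₁ only. In particular, fa(s) ⊆ F₁.

In this subsection, p is the law of X_A. For J ⊆ {1,…,k}, p_J is its marginal on ⋃_{t∈J} F_t, and p_t = p_{\{t\}}. Given m₀ > 0, call x *typical* if

$$p_J(x)\le m_0^{|J|-1}\prod_{t\in J}p_t(x)\quad\text{for all nonempty }J.\tag{3}$$

Let ε be the probability that X_A is not typical. Let N be the collection of sample counts of F₁,…,F_k.

**Lemma 10.** *Let g be a function of x_A with |g| ≤ 1, M_s g = 0 and E[g | X_{F₁}] = 0. Then*

$$m\,\|E[\bar g\mid N]\|^2=O\big(\varepsilon+\sqrt{m_0/m}\big).$$

**Proof.** If k = 1 then g = 0, and if ε > 1/2 the bound is trivial. So assume k ≥ 2 and ε ≤ 1/2. Summing (3) for J = {1,2} gives m₀ ≥ 1−ε ≥ 1/2.

Let p′ be p conditioned on typicality. Its marginals satisfy p′_J ≤ p_J/(1−ε). Put ω = p′/∏_t p_t.

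*Step 1: an entropy inequality.* In Steps 1 and 2, draw X¹,…,X^j iid from p′. Let Y₁ list their F₁-parts in order. For t ≥ 2, let Y_t list their F_t-parts in an independent, uniformly random order. Write Y = (Y₁,…,Y_k), and let τ^i record the positions of tuple i in Y₂,…,Y_k. With H denoting Shannon entropy, define

$$H_j=H(\tau^1\mid Y),\qquad \beta_j=E\big(E[g(X^1)\mid Y]^2\big).$$

Revealing one τ^i and deleting that tuple leaves an independent instance of size j−1. Hence β_j is nonincreasing. By the chain rule, also H(τ¹,…,τ^j | Y) = Σ_{i≤j} H_i.

The lists and positions together are equivalent to the tuples and shuffles. Their joint entropy is therefore jH(p′) + (k−1) log j!. Subadditivity and Gibbs' inequality give H(Y) ≤ −j Σ_t E log p_t(X¹). Thus

$$\sum_{i\le j}H_i\ge(k-1)\log j!-j\,E\log\omega(X^1).\tag{4}$$

For τ ∈ {1,…,j}^{k−1}, glue the first entry of Y₁ to the entries of the other lists at positions τ. If they agree on all shared variables, call the result x(τ). Summing over those τ for which they agree, put

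$$W_j=j^{1-k}\sum_\tau\omega(x(\tau)),\qquad D_j=j^{1-k}\sum_\tau\omega(x(\tau))\,g(x(\tau)).$$

Let φ = E[g(X¹) | Y]/2. Apply Gibbs' inequality to the conditional law of τ¹ given Y, comparing it with the law proportional to ω(x(τ))(1 + φ g(x(τ))). Since x(τ¹) = X¹,

$$H_j\le(k-1)\log j-E\log\omega(X^1)-E\log\big(1+\phi g(X^1)\big)+E\log(W_j+\phi D_j).$$

We have log(1+y) ≥ y − y² for |y| ≤ 1/2, so E log(1 + φ g(X¹)) ≥ β_j/4. Sum over the sizes 1,…,j, compare with (4), and use Jensen's inequality. This gives

$$j\beta_j\le\sum_{i\le j}\beta_i\le4\sum_{i\le j}\log\big(EW_i+E|D_i|\big).\tag{5}$$

*Step 2: moment bounds.* Put z = m₀/j. We show that

$$\log\big(EW_j+E|D_j|\big)\le O(\varepsilon+\sqrt z).\tag{6}$$

A term of W_j takes its k entries from tuples i₁ = 1, i₂,…,i_k. Equalities among these indices define a partition 𝒬 of {1,…,k}. At most j^{|𝒬|−1} terms have this pattern. By (3), each has mean

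$$\sum_x\omega(x)\prod_{J\in\mathcal Q}p'_J(x)\le(1-\varepsilon)^{-k}m_0^{k-|\mathcal Q|}.$$

So the terms with distinct indices contribute at most 1 + O(ε) to EW_j, and the others contribute O(z + z^k). Since |D_j| ≤ W_j, this proves (6) when z ≥ 1/(4k).

Now let z < 1/(4k), so that j > 2k. Terms with repeated indices contribute O(z) to E|D_j|. The rest of D_j is, up to a factor at most 1, the average D′ of a kernel Ω(y₁,…,y_k) over distinct indices. The kernel equals ωg on entries that glue, and is zero otherwise. Its arguments are independent, with laws p′_t.

For J containing 1, the conditional mean E[Ω | y_J] vanishes unless the entries y_J glue. When they do,

$$|E[\Omega\mid y_J]|\le2^k\,p'_J\Big/\prod_{t\in J}p_t.$$

By (3), this conditional mean has second moment O(m₀^{|J|−1}).

Two terms of D′ that share no index other than 1 are independent given y₁. A fraction O(j^{−d}) of the pairs share d ≥ 1 further indices. For each such pair, conditioning on the shared tuples and applying Cauchy–Schwarz bounds the mean product by O(m₀^d). Hence E Var(D′ | y₁) = O(z).

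It remains to bound E[D′ | y₁]. Put ρ = (p′/p) ∏_t (p′_t/p_t). Since E_p[g | X_{F₁}] = 0,

$$E\big|E[D'\mid y_1]\big|=\sum_{y_1}\Big|\sum_{x:\,x_{F_1}=y_1}p(x)\rho(x)g(x)\Big|\le E_p|\rho-1|=O(\varepsilon).$$

The last step holds because each factor of ρ is at most 2 and is within 2ε of 1 in L¹(p). This proves (6). With (5), we obtain

$$\beta_j=O\big(\varepsilon+\sqrt{m_0/j}\big).\tag{7}$$

*Step 3: the actual sample.* Return to m tuples from p. Let Y now reveal the atypical tuples and their indices, together with the lists of Step 1 built from the typical tuples. Then Y determines N.

Typicality does not depend on x_s, because θ_s cancels from (3) whenever 1 ∈ J. Let Y⁻ be Y without the column of s. Given all other columns and the shuffles, the values X_s^i are independent. Their laws are determined by Y⁻, because pa(s) ⊆ F₁ and Y₁ is not shuffled.

It follows that b_i = E[g(X^i) | Y] depends only on Y⁻ and X_s^i. Since M_s g = 0, we also have E[b_i | Y⁻] = 0. So the b_i are orthogonal, and

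$$m\,\|E[\bar g\mid N]\|^2\le E\,b_1^2\le\varepsilon+E\,\beta_{T},\qquad T\sim1+\mathrm{Bin}(m-1,1-\varepsilon).$$

As E[1/T] ≤ 2/m, the lemma follows from (7). ∎

We use the lemma in the following form. Put u = E[f_A | X_{F₁}] and g = f_A − u. By Observation 1, a constant multiple of g satisfies the hypotheses. The counts N determine both N_A and ū, and ū is orthogonal to ḡ. Therefore

$$m\,\big\|E[\bar f_A\mid N_A]\big\|^2\le\big\|E[f_A\mid X_{F_1}]\big\|^2+O\big(\varepsilon+\sqrt{m_0/m}\big).\tag{8}$$

### A.2 When the counts remember the records

Let 𝒱 be the linear span of the likelihood ratios ∏_i P′(X^i)/P(X^i), for P′ in the model. Every unbiased estimator ψ̂ of E f satisfies

$$E[(\hat\psi-\bar f)\,U]=0\quad\text{for all }U\in\mathcal V.\tag{9}$$

A *score for v* is a function e of x_{fa(v)} with M_v e = 0. Given scores e_v for v ∈ S, replace each θ_v by θ_v(1 + t_v e_v). Differentiate the likelihood ratio once in each t_v, at zero. As 𝒱 is finite-dimensional, it contains this derivative:

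$$\prod_{v\in S}\sum_{i}e_v(X^i)\in\mathcal V.\tag{10}$$

**Lemma 11.** *Let S be nonempty, let γ > 0, and let L ≥ 1. Let ℰ be a set of configurations of fa(S) on which*

$$\prod_{B\in\mathcal Q}m\,p_B\le\gamma\,m\,p_S$$

*for every partition 𝒬 of S into at least two blocks. There is ℰ′ ⊆ ℰ, with P(ℰ∖ℰ′) = O(1/L), that has the following property. For any function a supported on ℰ′ with |a| ≤ 1, put*

$$h=\prod_{t\in\mathrm{sk}(S)}(I-M_t)\Big[a\prod_{v\in S\setminus\mathrm{sk}(S)}(1-\theta_v)\Big].$$

*Then 𝒱 contains Σ_i h(X^i) + R, where R is orthogonal to every function of a single tuple and E R² = O(Lⁿγm).*

**Proof.** For each configuration x of fa(S), define the scores

$$e_v^x(z)=1\{z_{\mathrm{pa}(v)}=x_{\mathrm{pa}(v)}\}\big(1\{z_v=x_v\}-\theta_v(x)\big).$$

For nonempty B ⊆ S and any tuples z^v,

$$\sum_{x_{\mathrm{fa}(B)}}\prod_{v\in B}|e_v^x(z^v)|\le2^n.\tag{11}$$

Indeed, the indicators fix x_{pa(B)}, and summing over each sink of B costs a factor at most 2.

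Let w_B(x) = E∏_{v∈B}|e_v^x(X)|. By (11), w_B sums to at most 2ⁿ over the configurations of fa(B). So P(w_B > L p_B) ≤ 2ⁿ/L. Let ℰ′ be the part of ℰ where w_B ≤ L p_B for all nonempty B ⊆ S.

By (10), U = Σ_x a(x) ∏_{v∈S} Σ_i e_v^x(X^i) lies in 𝒱. Group its terms by which nodes receive the same tuple. Each partition 𝒬 of S then contributes a sum, over distinct sample indices, of the kernel

$$\Gamma_{\mathcal Q}\big((z^B)_{B\in\mathcal Q}\big)=\sum_xa(x)\prod_{B\in\mathcal Q}\prod_{v\in B}e_v^x(z^B).$$

For the one-block partition, the indicators force x_{pa(S)} = z_{pa(S)}, and the kernel equals h(z). Let R be the contribution of all the other partitions.

Each product ∏_{v∈B} e_v^x has mean zero, as we see by conditioning on the predecessors of the last node of B in a topological order. So Γ_𝒬 has mean zero in each argument. This gives the stated orthogonality of R. It also makes terms with different index sets orthogonal, so the contribution of 𝒬 has second moment at most |𝒬|! m^{|𝒬|} EΓ_𝒬². Finally, |Γ_𝒬| ≤ 2ⁿ by (11), so for |𝒬| ≥ 2,

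$$m^{|\mathcal Q|}E\,\Gamma_{\mathcal Q}^2\le2^n\sum_{x\in\mathcal E'}\prod_{B\in\mathcal Q}m\,w_B(x)\le2^nL^n\gamma m.\qquad∎$$

### A.3 Proof of Theorem 4

**(a)** For each nonempty ancestral A, choose a sink s. Let F₁ = fa(s), F₂,…,F_k be the maximal families among the nodes of A. Any two or more of them come from an antichain. So (8) applies with m₀ = tm and ε ≤ P(Λ > tm).

If A has a second sink, then E[f_A | X_{fa(s)}] = 0 by Observation 1. Otherwise A consists of s and its ancestors, and the local Markov property gives E[f_A | X_{fa(s)}] = φ_s. Summing over A in (1) proves (a).

**(b)** In this part, constants may depend on n, δ and t. For an antichain S, let ℰ_S be the set where Λ_S ≥ tm and Λ_S ≥ Λ_B for all antichains B ⊆ S. These sets cover {Λ ≥ tm}, so one of them has probability at least t2^{−n}. On this set, every partition 𝒬 of S satisfies

$$\frac{p_S}{\prod_{B\in\mathcal Q}p_B}=\frac{\Lambda_S^{|S|-1}}{\prod_{B\in\mathcal Q,\ |B|\ge2}\Lambda_B^{|B|-1}}\ge\Lambda_S^{|\mathcal Q|-1}\ge(tm)^{|\mathcal Q|-1}.$$

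Apply Lemma 11 with γ = t^{−n}, and with a constant L large enough that P(ℰ′) ≥ t2^{−n−1}.

Let s be the last node of S in a topological order, and put h′ = h − E[h | X_{fa(s)}]. Since M_s h = 0, the subtracted term is a score for s. Hence U′ = Σ_i h′(X^i) + R lies in 𝒱, and E U′² is at most a constant times m.

The function h′ depends only on s and its predecessors. It has mean zero given the predecessors, and also given X_{fa(s)}. It is therefore orthogonal to every score, for every node.

We next choose a so that h′ is not small. As S is an antichain, there is a variable u ∈ fa(S)∖fa(s). Obtain X′ from X by resampling u given all other variables. Then

$$\|h'\|^2\ge E\,\mathrm{Var}(h\mid X_{V\setminus u})=\tfrac12E\big(h(X)-h(X')\big)^2.$$

Let the values of a on ℰ′ be independent random signs. Suppose z ∈ ℰ′, and z′ differs from z exactly at u. The coefficient of a(z) in h(z) − h(z′) is

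- ∏_{v∈S}(1−θ_v(z)) if u ∈ pa(S);
- ∏_{v∈S∖u}(1−θ_v(z)) if u is a sink of S.

Both are at least δⁿ. Given X, the resampling changes u with probability at least δ. So some choice of signs gives ‖h′‖² ≥ δ^{2n+1}P(ℰ′)/2.

Let f = 1{h′ > 0}. Since h′ has mean zero and |h′| ≤ 2^{n+1},

$$\langle f,h'\rangle=\tfrac12E|h'|\ge2^{-n-2}\|h'\|^2.$$

The statistics Σ_iΣ_v φ_v(X^i) and U′ are orthogonal, have mean zero, and lie in 𝒱. By (9) and Bessel's inequality, every unbiased estimator of E f has

$$\mathrm{Var}(\hat\psi)\ge\frac{\sigma_{CR}^2(f)}m+\frac{\langle f,h'\rangle^2}{E\,U'^2}.$$

The last term is at least a positive constant over m. This proves (b).

Finally, if Λ/m → 0 in probability, apply (a) and let t tend to zero slowly. Otherwise, for some t > 0, the hypothesis of (b) holds along a subsequence. ∎

### A.4 Proof of Theorem 7

**(a)** Let B₁,…,B_k be the blocks of 𝒫_A, where B₁ contains a sink of A. Put F_t = fa(B_t). Compare 𝒫_A with the partitions that merge some of its blocks. With probability at least 1−η, this gives (3) with m₀ = η^{1/n}m.

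If A is joined, then B₁ = S_A. If not, F₁ misses a sink of A, and so E[f_A | X_{F₁}] = 0. Now sum (8) over A in (1).

**(b)** The upper bound is (a). For the lower bound, put h_A = E[f_A | X_{fa(S_A)}] for each joined A, and let h = Σ_A h_A. By Observation 1, h_A is pure for A. Hence ⟨f,h⟩ = ‖h‖² = σ²_m(f).

Compare 𝒫_A with the partitions that split S_A. This shows that Lemma 11 applies to S_A with γ = η and P(ℰ) ≥ 1−η. Put ζ = η^{1/(n+1)} and L = 1/ζ. Take a proportional to

$$h_A\,1_{\mathcal E'}\Big/\prod_{v\in S_A\setminus\mathrm{sk}(S_A)}(1-\theta_v),$$

a function bounded by (2/δ)ⁿ. Because sk(S_A) = sk(A), the function produced by the lemma is, after rescaling, the orthogonal projection of h_A 1_{ℰ′} onto the functions pure for A. Its squared distance from h_A is thus O(ζ). The remainder has second moment O_δ(ζm). Summing over A gives U ∈ 𝒱 with

$$E\Big(U-\sum_ih(X^i)\Big)^2=O_\delta(\zeta m).$$

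Let ψ̂ attain v_m(f). Since v_m(f) ≤ 1/m, we have ‖ψ̂ − f̄‖ ≤ 2/√m. By (9) and Cauchy–Schwarz,

$$\|h\|^2=E\Big[\bar f\sum_ih(X^i)\Big]\le\sqrt{m\,v_m(f)}\;\|h\|+O_\delta(\sqrt\zeta).$$

The product on the right is at most (m v_m(f) + ‖h‖²)/2. Therefore m v_m(f) ≥ σ²_m(f) − O_δ(√ζ), as required.

**(c)** Write S = S_A. Every sink of A is a sink of S. Suppose u is a sink of S but not of A. Then A contains a directed path u → w → ⋯ → s, possibly with w = s, that ends at a sink s of A. Here s ∈ S and w ∉ S. In a two-layer network we must have w = s, which is a contradiction.

In a polytree, delete the arc u → w. Let V₂ be the component containing w, and let V₁ = V∖V₂. The variables in fa(V₁) and fa(V₂) are independent given X_u. Put S_i = S ∩ V_i, so that u ∈ S₁ and s ∈ S₂. Then

$$p_S\le p_{S_1}p_{S_2}/P(x_u).$$

On the event in Definition 6, splitting S gives m p_{S₁}p_{S₂} ≤ η p_S. Hence mP(x_u) ≤ η. Let B be the block containing w. On the same event, merging S and B gives

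$$p_{S\cup B}\le\eta\,m\,p_Sp_B\le\eta^2\,p_Sp_B/P(x_u).$$

Both fa(S) and fa(B) contain u. So p_S p_B/P(x_u) sums to at most 1 over the configurations of fa(S∪B). The event therefore has probability at most η², which is less than 1−η. This is a contradiction. ∎
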